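# The Interior Point Condition for Evenly Convex Lagrange Duality and the First Measurable Cardinal

Claude

*Autonomous unpublished manuscript*

**Abstract** Fajardo, Rodríguez and Vidal proved strong Lagrange duality for evenly convex problems under an interior point condition, assuming a Fréchet decision space and countably many constraints. We determine how far these assumptions can be relaxed. Let $\kappa$ be the first measurable cardinal, or $\infty$ if there is none. The interior point condition gives strong duality for all convex problems with index set $T$, on all spaces, if and only if $|T|<\kappa$. Suppose now that $\kappa$ exists. For evenly convex data, the condition remains sufficient on every complete locally convex space of weight at most $\kappa$. Neither completeness nor even convexity can be omitted, and the bound $\kappa$ cannot be replaced by $2^\kappa$. For evenly convex problems with $\kappa$ constraints, we also characterize the spaces on all of whose powers the condition is sufficient.

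**Keywords** Evenly convex function · Lagrange dual problem · Regularity condition · Measurable cardinal

**Mathematics Subject Classification** 90C25 · 49N15 · 46A55 · 03E55

## 1 Introduction

Intersections of open halfspaces were named *evenly convex* (*e-convex*) sets by Fenchel [1]. Functions with an e-convex epigraph, which include all lower semicontinuous convex functions, were studied in [2], and a conjugation scheme for them was given in [3]. The monograph [4] surveys the subject.

In [5], Fajardo, Rodríguez and Vidal applied this scheme to the minimization of an e-convex function $f$ on a locally convex space $X$, subject to e-convex constraints $g_t(x)\le 0$, $t\in T$. They obtained the Lagrange dual problem with finitely supported multipliers. One of their sufficient conditions for strong duality, derived from a general result in [6], is

$(C4_L)$ $T$ is at most countable, $X$ is a Fréchet space, and $0\in{}^{ic}\big(g(\operatorname{dom}f)+\mathbb R^T_+\big)$.

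Stable strong duality was subsequently studied in [7].

The first two requirements in $(C4_L)$ come from the open mapping technique. For lower semicontinuous data, that technique allows a barrelled perturbation space when $X$ is Fréchet [8, Th. 2.7.1]. This does not reach uncountable index sets, since the third requirement then forces $T$ to be countable (Proposition 3.2 below). Arbitrary index sets are usually handled by conditions on epigraphs of conjugates, as in [5, 9]. Conditions of Slater type do not suffice for this dual problem, although they do for modified ones [10, 11].

In this paper, we ask when the third requirement in $(C4_L)$, which we call $(IP)$, is sufficient by itself. Let $\kappa$ be the first measurable cardinal, with $\kappa=\infty$ if none exists. We prove the following.

- $(IP)$ is sufficient for all convex problems with index set $T$ if and only if $|T|<\kappa$ (Theorem 3.1). Thus, for every index set of ordinary size, the Fréchet, countability and even convexity assumptions can all be deleted.
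- For e-convex data, $(IP)$ is sufficient whenever $X$ is complete and has weight at most $\kappa$ (Theorem 4.1). If $\kappa$ exists, this fails without even convexity, without completeness, or with $2^\kappa$ in place of $\kappa$ (Theorem 4.2).
- If $\kappa$ exists and $|T|=\kappa$, then $(IP)$ is sufficient for e-convex problems on all powers of $X$ if and only if there is a nonprincipal countably complete ultrafilter on $\kappa$ along which every map $\kappa\to X$ converges weakly (Theorem 5.1).

The closest earlier results concern positive linear functionals. Basu, Martin and Ryan [12] showed that those on $\mathbb R^{\mathbb N}$ are finitely supported, and deduced that the algebraic and the finite support duals of a countable semi-infinite linear program coincide. For general $T$, the link between such functionals and measurable cardinals is due to Mackey [13]. Theorem 3.1 follows quickly from his theorem and the standard Hahn–Banach argument for monotone convex functions (see, e.g., [14]).

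Our main work concerns the range $|T|\ge\kappa$, where Mackey's conclusion is false. There we adapt reflection along a normal measure, a classical method of set theory [15]. Theorem 5.1 is modelled on the Ginsburg–Saks description of the spaces all of whose powers are countably compact [16].

Section 2 collects the tools. Section 3 treats arbitrary spaces, Sect. 4 complete spaces, and Sect. 5 product spaces.

## 2 Preliminaries

We work in ZFC. Unless stated otherwise, $X$ is a separated real locally convex space with dual $X^*$. Its *weight* $w(X)$ is the least infinite cardinal that bounds the size of some base of its topology. We write $\delta_C$ for the indicator function of $C$, and $1_S$ for the function equal to $1$ on $S$ and to $0$ elsewhere. For a convex set $C$, the relation $0\in\operatorname{core}C$ means that every vector has a positive multiple in $C$.

The space $\mathbb R^T$ carries the product topology and the pointwise order. Its dual is the space $\mathbb R^{(T)}$ of finitely supported families, with $\lambda b:=\sum_t\lambda_tb_t$.

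We need two well-known facts on even convexity.

**Lemma 2.1** *(i) If $C$ is e-convex, $z_0\in C$ and $z\in\operatorname{cl}C$, then $(1-\theta)z+\theta z_0\in C$ for $0<\theta\le1$.*

*(ii) Every proper e-convex function $h$ has a continuous affine minorant.*

*Proof* (i) An open halfspace containing $C$ contains $z_0$ and has $z$ in its closure. Hence it contains the stated points.

(ii) Take $x_0\in\operatorname{dom}h$ and $r_0<h(x_0)$. There is $(x^*,s)$ with $\langle x-x_0,x^*\rangle+s(r-r_0)<0$ for all $(x,r)\in\operatorname{epi}h$. Putting $x=x_0$ gives $s<0$, and dividing by $-s$ gives the minorant. □

An ultrafilter is *$\tau$-complete* iff it is closed under intersections of fewer than $\tau$ members, and *countably complete* iff it is closed under countable intersections. A property holds *almost everywhere* (a.e.) iff it holds on a member of the ultrafilter under consideration.

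If $\mathcal U$ is a countably complete ultrafilter on $T$, every $b\in\mathbb R^T$ is a.e. equal to a constant, denoted by $L_{\mathcal U}(b)$. The functional $L_{\mathcal U}$ is linear and positive, and it is a coordinate functional when $\mathcal U$ is principal.

An uncountable cardinal $\tau$ is *measurable* iff it carries a nonprincipal $\tau$-complete ultrafilter. Throughout, $\kappa$ is the least such cardinal. If there is none, then $\kappa:=\infty$ exceeds all cardinals. We use the following standard facts [15, Ch. 10].

- Every countably complete ultrafilter is $\kappa$-complete. A set $T$ carries a nonprincipal one if and only if $|T|\ge\kappa$.
- If $\kappa$ exists, it is strongly inaccessible. Thus $\mathbb N$, $\mathbb R$, $2^{\mathbb R},\dots$ have cardinality below $\kappa$, and ZFC, if consistent, does not prove that $\kappa$ exists.
- If $\kappa$ exists, it carries a *normal measure*. This is a nonprincipal $\kappa$-complete ultrafilter for which every map $h$ with $h(\alpha)<\alpha$ a.e. is constant a.e.

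The next lemma is a form of Mackey's theorem [13]. We prove the version that we need.

**Lemma 2.2** *Let $\rho:\mathbb R^T_+\to[0,+\infty[$ be nondecreasing, subadditive and positively homogeneous. There are pairwise disjoint sets $T_1,\dots,T_k\subseteq T$, with $k\ge0$, and countably complete ultrafilters $\mathcal U_i$ on $T$ with $T_i\in\mathcal U_i$, such that, for $b\ge0$,*
$$\rho(b)=0\iff L_{\mathcal U_i}(b)=0\ \text{ for all } i. \tag{1}$$
*Every positive linear functional $\ell$ on $\mathbb R^T$ with $\ell\le\rho$ on $\mathbb R_+^T$ equals $\sum_i\ell(1_{T_i})L_{\mathcal U_i}$.*

*Proof* Call $S\subseteq T$ *null* iff $\rho(1_S)=0$. Subsets and finite unions of null sets are null. Let $S$ be the union of disjoint null sets $S_1,S_2,\dots$, and put $b=\sum_nn1_{S_n}$. From $n1_S\le b+n1_{S_1\cup\dots\cup S_n}$ we get $n\rho(1_S)\le\rho(b)$ for all $n$. Hence countable unions of null sets are null.

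Let $b\ge0$ have support $S$. If $\rho(b)=0$, all the sets $\{t:b_t\ge1/n\}$ are null, and so is $S$. If $S$ is null, then $b\le n1_S+b^2/n$ gives $\rho(b)\le\rho(b^2)/n$ for all $n$, so $\rho(b)=0$.

There is no infinite sequence of disjoint non-null sets $S_n$, since $\rho$ would be infinite at $\sum_nn1_{S_n}/\rho(1_{S_n})$. Consequently, every non-null set contains an *atom*, that is, a non-null set that cannot be split into two non-null sets. For the same reason, there are finitely many disjoint atoms $T_1,\dots,T_k$ whose union has a null complement.

Each $\mathcal U_i:=\{S:T_i\setminus S\text{ is null}\}$ is a countably complete ultrafilter, and a set is null exactly when it belongs to no $\mathcal U_i$. This proves (1).

Finally, for $b\in\mathbb R^T$, put $b'=b-\sum_iL_{\mathcal U_i}(b)1_{T_i}$. By (1), $|\ell(b')|\le\ell(|b'|)\le\rho(|b'|)=0$. □

## 3 The Threshold for the Number of Constraints

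Let $T\ne\emptyset$, and let $f,g_t:X\to\mathbb R\cup\{+\infty\}$, $t\in T$, be proper convex functions. We consider
$$\inf f(x)\quad\text{s.t.}\quad g_t(x)\le0,\ t\in T, \tag{$P$}$$
and call $(P)$ *e-convex* iff all these functions are e-convex. Put $\Delta:=\operatorname{dom}f\cap\bigcap_t\operatorname{dom}g_t$ and $g(x):=(g_t(x))_{t\in T}$.

As in [5], the perturbation function on $X\times\mathbb R^T$ is $\Phi(x,b):=f(x)$ if $g(x)\le b$, and $+\infty$ otherwise. The value function $p(b):=\inf_x\Phi(x,b)$ is convex and nonincreasing, with domain
$$M:=g(\Delta)+\mathbb R^T_+ .$$
The dual problem associated with $\Phi$ is
$$\sup_{\lambda\in\mathbb R^{(T)}_+}\ \inf_{x\in\Delta}\{f(x)+\lambda g(x)\}. \tag{$D_L$}$$
The optimal values satisfy $v(D_L)\le v(P)$. *Strong duality* means that they are equal and the supremum is attained. This is automatic if $v(P)=-\infty$.

The set $M$ is denoted by $g(\operatorname{dom}f)+\mathbb R_+^T$ in [5, Prop. 5.1]. When nonempty, it has affine hull $\mathbb R^T$. Hence the third requirement in $(C4_L)$ reads
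$$0\in\operatorname{core}M. \tag{$IP$}$$
It implies $v(P)<+\infty$.

**Remark 3.1** The infimum over $\Delta$, which is what $\Phi$ produces, corresponds to the convention $0\cdot(+\infty)=+\infty$. With $0\cdot(+\infty)=0$, even $(C4_L)$ would be insufficient: on $\mathbb R^2$, take $f(x)=x_2$ and the single constraint $x_1+\delta_{\mathbb R_+}(x_2)\le0$. The two conventions agree when all $g_t$ are finite on $\operatorname{dom}f$. The counterexamples below are valid under both.

**Definition 3.1** The pair $(X,T)$ is *regular* iff strong duality holds for every e-convex problem on $X$ that has index set $T$ and satisfies $(IP)$.

**Proposition 3.1** *Let $p:\mathbb R^T\to\overline{\mathbb R}$ be any convex nonincreasing function with $v:=p(0)\in\mathbb R$ and $0\in\operatorname{core}\operatorname{dom}p$. Then*
$$\rho(b):=\inf\{s>0:p(-b/s)<v+1\},\qquad b\in\mathbb R_+^T,$$
*satisfies the hypotheses of Lemma 2.2. If the resulting ultrafilters are all principal, as happens when $|T|<\kappa$, there is $\lambda\in\mathbb R_+^{(T)}$ such that $p(b)+\lambda b\ge v$ for all $b\in\mathbb R^T$.*

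*Proof* Since $p$ is finite at a core point of its domain, it is proper, and its restriction to each line through $0$ is continuous at $0$. Thus the convex set $\{p<v+1\}$ is absorbing, and $\rho(b)$ is its gauge at $-b$. The monotonicity of $\rho$ follows from that of $p$.

The directional derivative $p'(0;\cdot)$ is finite and sublinear. The Hahn–Banach theorem gives a linear functional $\ell$ with $-\ell\le p'(0;\cdot)\le p-v$. Let $b\ge0$. Then $p(b)\le v$, so $\ell(b)\ge0$. Also, $p(-b/s)<v+1$ implies $\ell(b)<s$, so $\ell(b)\le\rho(b)$.

By Lemma 2.2, $\ell$ is a nonnegative combination of the $L_{\mathcal U_i}$. If the $\mathcal U_i$ are principal, we take $\lambda=\ell$. □

**Theorem 3.1** *For a nonempty set $T$, the following are equivalent:*

*(i) $|T|<\kappa$.*

*(ii) Strong duality holds for every convex problem with index set $T$, on any real vector space, that satisfies $(IP)$.*

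*(iii) $(X,T)$ is regular for every $X$.*

*(iv) $v(P)=v(D_L)$ for every problem with index set $T$ and continuous linear data, on a complete space, that satisfies $(IP)$.*

*Proof* For (i)⇒(ii), we may assume that $v(P)$ is finite. Apply Proposition 3.1 to the value function and use $f(x)\ge p(g(x))$ for $x\in\Delta$. The implications (ii)⇒(iii)⇒(iv) are clear.

Suppose that (i) fails, and take a nonprincipal countably complete ultrafilter $\mathcal U$ on $T$. On the vector space $\mathbb R^T$, consider
$$\inf\ -L_{\mathcal U}(x)\quad\text{s.t.}\quad x_t\le0,\ t\in T. \tag{2}$$
Here $M=\mathbb R^T$ and $v(P)=0$. If $\lambda$ has finite support $F$, the Lagrangian equals $-s$ at $x=s1_{T\setminus F}$. Therefore $v(D_L)=-\infty$. In its finest locally convex topology, $\mathbb R^T$ is complete and all linear functionals are continuous. So (iv) fails. □

The next result shows that the space limits the number of constraints for which $(IP)$ can hold.

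**Proposition 3.2** *Let $(P)$ be e-convex and satisfy $(IP)$, and let $(q_j)_{j\in J}$ be a directed family of seminorms generating the topology of $X$. Then there is a finite-to-one map $T\to J$. In particular, $|T|\le w(X)$. Moreover, $T$ is at most countable if $X$ is metrizable, and finite if $X$ is normed.*

*Proof* By Lemma 2.1(ii), there are $c_t>0$ and $j(t)\in J$ with $g_t\ge-c_t(1+q_{j(t)})$. Suppose that $j(t_n)=j$ for distinct $t_1,t_2,\dots$. Put $d_{t_n}=-nc_{t_n}$, and $d_t=0$ elsewhere. By $(IP)$, $g(x)\le\varepsilon d$ for some $x$ and some $\varepsilon>0$. Then $\varepsilon n\le1+q_j(x)$ for all $n$, which is impossible. □

**Remark 3.2** The countability of $T$ in $(C4_L)$ thus follows from the other two requirements. It also follows that [5, Ex. 5.3], which has infinitely many constraints on $\mathbb R^2$, does not satisfy $(C4_L)$. On the other hand, $(IP)$ occurs for every $T$: take $X=\mathbb R^T$, $g_t(x)=x_t$ and any finite-valued convex $f$.

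We close the section by showing that no weaker condition on $M$ can replace $(IP)$. We use a familiar source of duality gaps, the lower semicontinuous convex function
$$\sigma(s,u):=-\sqrt{su}\ \text{ if } s,u\ge0,\qquad \sigma(s,u):=+\infty\ \text{ otherwise}.$$

**Proposition 3.3** *Let $(P)$ be e-convex with $v(P)\in\mathbb R$, and suppose that $(IP)$ fails. Then some e-convex problem on $X\times\mathbb R^2$ has the same index set, the same set $M$ and the same optimal value, but has dual value $-\infty$.*

*Proof* Choose $d$ with no positive multiple in $M$. Since $M+\mathbb R^T_+=M$, we have $-s|d|\notin M$ for all $s>0$. Take the objective $f(x)+\sigma(s,u)$ and the constraints $g_t(x)+s|d_t|\le0$. These functions are proper sums of proper e-convex functions, hence e-convex [2, Prop. 3.3].

The set $M$ is unchanged. A feasible point with finite objective value has $s=0$, so the optimal value is unchanged too. Fixing $x\in\Delta$ and $s=1$, and letting $u\to+\infty$, shows that every Lagrangian is unbounded below. □

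## 4 A Strong Duality Theorem for Complete Spaces

Completeness and even convexity play no role when $|T|<\kappa$. We now show that they carry strong duality up to $|T|=\kappa$ when $w(X)\le\kappa$. Put
$$Z:=X\times\mathbb R^T\times\mathbb R,\qquad G:=\operatorname{cl}\operatorname{epi}\Phi\subseteq Z.$$
The set $G$ is closed and convex, and it is stable under increasing the components $b$ and $r$ of its points $(x,b,r)$.

**Lemma 4.1** *If $(P)$ is e-convex and $0\in M$, then $(x,0,r)\in G$ implies $r\ge v(P)$.*

*Proof* The set $\operatorname{epi}\Phi$ is an intersection of preimages of $\operatorname{epi}f$ and of the sets $\operatorname{epi}g_t$ under continuous linear maps. Hence it is e-convex, as shown in [5, Prop. 5.1]. It contains a point $(x_0,0,r_0)$. By Lemma 2.1(i), $(1-\theta)r+\theta r_0\ge v(P)$ for $0<\theta\le1$. Let $\theta\to0$. □

**Lemma 4.2** *Suppose that $\kappa$ exists, and fix a normal measure on it. Identify each ordinal with the set of its predecessors.*

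*(i) If $\mu^\alpha\in\mathbb R^{(\kappa)}$ has its support in $\alpha$ for a.e. $\alpha$, then $\mu^\alpha$ is constant a.e.*

*(ii) Suppose that a member $A_F$ of the measure is given for each finite $F\subseteq\kappa$. Then a.e. $\alpha$ belongs to $A_F$ for all finite $F\subseteq\alpha$.*

*Proof* (i) By countable completeness, the size of the support is constant a.e. Its $j$-th element is less than $\alpha$, hence constant a.e. by normality. The finitely many real values are then constant a.e. as well.

(ii) Otherwise, for a.e. $\alpha$ there is a finite $F_\alpha\subseteq\alpha$ with $\alpha\notin A_{F_\alpha}$. By (i), $F_\alpha$ is a.e. equal to a fixed $F$. Then a.e. $\alpha$ lies outside $A_F$, a contradiction. □

The following is our main theorem. Its proof builds, for almost every $\alpha<\kappa$, a smaller problem that inherits $(IP)$ and the lower bound $v(P)$. Each smaller problem has a multiplier, and almost all of these multipliers coincide.

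**Theorem 4.1** *If $X$ is complete and $w(X)\le\kappa$, then $(X,T)$ is regular for every $T$.*

*Proof* Let $(P)$ be e-convex and satisfy $(IP)$, with $v:=v(P)\in\mathbb R$. By Proposition 3.2 and Theorem 3.1, we may assume that $\kappa$ exists and $T=\kappa$. Fix a normal measure on $\kappa$. Note that a.e. $\alpha$ exceeds any given ordinal below $\kappa$.

The space $Z$ is complete and $w(Z)\le\kappa$. Choose a family $(z_\xi)_{\xi<\kappa}$ dense in $G$, and seminorms $(q_i)_{i<\kappa}$ generating the topology of $Z$, with
$$q_i(x,b,r)\ge|b_i|+|r|. \tag{3}$$
For finite $F\subseteq\kappa$, put $q_F:=|F|\sum_{i\in F}q_i$.

Let $\alpha<\kappa$ be infinite. An *$\alpha$-thread* is a net $(w_F)$ in $\operatorname{conv}\{z_\xi:\xi<\alpha\}$, indexed by the finite subsets of $\alpha$ under inclusion, that is Cauchy for each $q_i$ with $i<\alpha$. By (3), its coordinates $b_t$, $t<\alpha$, and $r$ converge. We call the resulting point of $\mathbb R^\alpha\times\mathbb R$ the *end* of the thread.

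Convex combinations of threads are threads, so the set $E_\alpha$ of all ends is convex. Hence
$$p_\alpha(b):=\inf\{r:(b',r)\in E_\alpha\text{ for some }b'\le b\}$$
is convex and nonincreasing on $\mathbb R^\alpha$.

*Step 1: If $z=(x,b,r)\in G$, then $(b|_\alpha,r)\in E_\alpha$ for a.e. $\alpha$.*

For each finite $F\subseteq\kappa$, choose $h(F)<\kappa$ with $q_F(z-z_{h(F)})\le1$. By Lemma 4.2(ii), a.e. $\alpha$ satisfies $h(F)<\alpha$ for all finite $F\subseteq\alpha$. We have $q_i(z-z_{h(F)})\le1/|F|$ whenever $i\in F$. So, for such $\alpha$, the net $(z_{h(F)})_{F\subseteq\alpha}$ is a thread with end $(b|_\alpha,r)$.

*Step 2: $0\in\operatorname{core}\operatorname{dom}p_\alpha$ for a.e. $\alpha$.*

Otherwise, for a.e. $\alpha$ there is $d^\alpha\in\mathbb R^\alpha$ with no positive multiple in $\operatorname{dom}p_\alpha$. For each $t<\kappa$, the function $\alpha\mapsto d^\alpha_t$ is a.e. equal to a constant $d_t$. By Lemma 4.2(ii), the vector $d=(d_t)_{t<\kappa}$ satisfies $d^\alpha=d|_\alpha$ for a.e. $\alpha$.

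By $(IP)$, $G$ contains a point $(x,\varepsilon d,r)$ with $\varepsilon>0$. Step 1 gives $\varepsilon d^\alpha\in\operatorname{dom}p_\alpha$ for a.e. $\alpha$, a contradiction.

*Step 3: $p_\alpha(0)\ge v$ for a.e. $\alpha$.*

Otherwise, for a.e. $\alpha$ there is an $\alpha$-thread $(w^\alpha_F)$ with end $(b^\alpha,r^\alpha)$, where $b^\alpha\le0$ and $r^\alpha<v$. The numbers $r^\alpha$ are a.e. equal to some $\bar r<v$.

Fix a nonempty finite $H\subseteq\kappa$. For a.e. $\alpha$ we have $H\subseteq\alpha$, so the thread has a term $u^\alpha_H$ such that
$$q_H(u_H^\alpha-w_F^\alpha)\le1\quad\text{for all sufficiently large }F. \tag{4}$$
This term is a convex combination of points $z_\xi$ with $\xi<\alpha$. Applying Lemma 4.2(i) to its coefficients, we find $u_H\in G$ with $u_H^\alpha=u_H$ for a.e. $\alpha$.

Given $H$ and $H'$, choose one $\alpha$ with $u^\alpha_H=u_H$, $u^\alpha_{H'}=u_{H'}$ and $r^\alpha=\bar r$. Then (4) gives
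$$q_i(u_H-u_{H'})\le\frac1{|H|}+\frac1{|H'|}\qquad\text{for } i\in H\cap H'.$$
Moreover, by (3) and (4), the coordinate $b_t$ of $u_H$ is at most $1/|H|$ for $t\in H$, and its coordinate $r$ is at most $\bar r+1/|H|$.

Thus $(u_H)$ is a Cauchy net in the complete set $G$, and its limit $(x,b,r)$ satisfies $b\le0$ and $r\le\bar r$. It follows that $(x,0,\bar r)\in G$, contrary to Lemma 4.1.

*Step 4: Construction of the multiplier.*

Since $|\alpha|<\kappa$, Steps 2 and 3 allow us to apply Proposition 3.1 to $p_\alpha$ for a.e. $\alpha$. We obtain $\lambda^\alpha\in\mathbb R_+^{(\alpha)}$ with
$$r+\lambda^\alpha b\ge p_\alpha(0)\ge v\qquad\text{for all }(b,r)\in E_\alpha.$$
By Lemma 4.2(i), the $\lambda^\alpha$, extended by zero, are a.e. equal to one $\lambda\in\mathbb R_+^{(\kappa)}$. For $x\in\Delta$, Step 1 applied to $(x,g(x),f(x))\in G$ now gives $f(x)+\lambda g(x)\ge v$. □

None of the three hypotheses (even convexity, completeness and the bound on the weight) can be removed.

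**Theorem 4.2** *Suppose that $\kappa$ exists and $|T|=\kappa$. In each of the following settings, some problem satisfies $(IP)$ and has $v(P)=0$ and $v(D_L)=-\infty$:*

*(a) $X$ is complete, $w(X)\le\kappa$, the $g_t$ are continuous and linear, and $f$ is linear.*

*(b) $X$ is sequentially complete, $w(X)\le\kappa$, and all the data are continuous and linear.*

*(c) $X$ is the product of a Banach space and a power of $\mathbb R$, $w(X)\le2^\kappa$, $f$ is continuous and linear, and the $g_t$ are lower semicontinuous and convex.*

*Proof* Fix a nonprincipal countably complete ultrafilter $\mathcal U$ on $T$.

(a) Take problem (2) on $\mathbb R^T$ with the product topology.

(b) Take the subspace $X=\{(y,s):s=L_{\mathcal U}(y)\}$ of $\mathbb R^T\times\mathbb R$, with $f(y,s)=-s$ and $g_t(y,s)=y_t$. Algebraically, this is again (2).

Suppose that $y^n\to y$ in $\mathbb R^T$. By countable completeness, there is one index $t$ with $y_t=L_{\mathcal U}(y)$ and $y_t^n=L_{\mathcal U}(y^n)$ for all $n$. Hence $L_{\mathcal U}(y^n)\to L_{\mathcal U}(y)$. So $X$ is sequentially closed in a complete space, and therefore sequentially complete.

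(c) The space $B:=\{u\in\ell_\infty(T):L_{\mathcal U}(u)=0\}$ is a Banach space of cardinality at most $2^\kappa$. On $X:=B\times\mathbb R^T\times\mathbb R$, define
$$f(u,y,s):=-s,\qquad g_t(u,y,s):=s+\sigma(u_t,y_t).$$

Given $b\in\mathbb R^T$, put $s=L_{\mathcal U}(b)$, $u=1_{\{t\,:\,b_t\ne s\}}\in B$ and $y_t=(s-b_t)^2$. Then $g_t(u,y,s)=s-|s-b_t|\le b_t$ for all $t$. Hence $M=\mathbb R^T$.

Every $u\in B$ vanishes at some index, so every feasible point has $s\le0$. As the origin is feasible, $v(P)=0$.

Finally, let $\lambda$ have finite support $F$, and let $s>0$. The point $(1_F,s^21_F,s)$ belongs to $\Delta$, and $g_t$ vanishes there for $t\in F$. The Lagrangian equals $-s$ at this point, so $v(D_L)=-\infty$. □

**Corollary 4.1** *Suppose that $\kappa$ exists. The least weight of a space $X$ for which some pair $(X,T)$ is not regular is $\kappa$. The least weight of a complete such space lies between $\kappa^+$ and $2^\kappa$, and so equals $\kappa^+$ if $2^\kappa=\kappa^+$.*

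*Proof* The lower bounds follow from Proposition 3.2 with Theorem 3.1, and from Theorem 4.1. The upper bounds are Theorem 4.2(b) and (c). □

## 5 Regularity in Product Spaces

By Proposition 3.2 and Theorems 3.1 and 4.1, each of the two factors in Theorem 4.2(c) forms a regular pair with $T$. Their product does not. We now identify spaces whose products cause no such failure, whatever their weight. The first notion below is a relative of the intersection property introduced by Corson [17].

**Definition 5.1** The space $X$ has the *$\tau$-chain property* iff every decreasing family $(C_\alpha)_{\alpha<\tau}$ of nonempty closed convex subsets of $X$ has a nonempty intersection. An ultrafilter on a set $\Gamma$ is *$X$-convergent* iff every map $\Gamma\to X$ has a weak limit in $X$ along it.

**Proposition 5.1** *If $X$ has the $\tau$-chain property for every measurable cardinal $\tau\le|T|$, then $(X,T)$ is regular.*

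*Proof* Let $(P)$ be e-convex and satisfy $(IP)$, with $v:=v(P)\in\mathbb R$. Define
$$\bar p(b):=\inf\{r:(x,b,r)\in G\text{ for some }x\in X\}.$$
This function is convex and nonincreasing, $\bar p\le p$, and $\bar p(0)=v$ by Lemma 4.1. Let $\rho$, $T_i$ and $\mathcal U_i$ be associated with $\bar p$ by Proposition 3.1. It suffices to prove that all the $\mathcal U_i$ are principal.

Suppose that $\mathcal U_1$ is not. Let $\tau$ be the least cardinal such that $T_1$ has a partition $(S_\alpha)_{\alpha<\tau}$ into sets outside $\mathcal U_1$. Then $\aleph_0<\tau\le|T|$, and $\mathcal U_1$ is $\tau$-complete by minimality. The sets $A\subseteq\tau$ with $\bigcup_{\alpha\in A}S_\alpha\in\mathcal U_1$ form a nonprincipal $\tau$-complete ultrafilter. So $\tau$ is measurable.

Fix $c>0$, and let $b^\alpha$ equal $c$ on $\bigcup_{\beta\le\alpha}S_\beta$ and $0$ elsewhere. All the $L_{\mathcal U_i}$ vanish at $b^\alpha$. By (1), $\rho(b^\alpha)=0$, whence $\bar p(-b^\alpha)<v+1$. The closed convex sets
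$$C_\alpha:=\{x\in X:(x,-b^\alpha,v+1)\in G\},\qquad\alpha<\tau,$$
are therefore nonempty. They decrease, so they have a common point $x$.

Since $b^\alpha\to c1_{T_1}$ pointwise, $(x,-c1_{T_1},v+1)\in G$. By convexity, $\bar p(-\tfrac c21_{T_1})\le v+\tfrac12$, so $\rho(1_{T_1})\le2/c$. As $c$ is arbitrary, $\rho(1_{T_1})=0$, which contradicts (1). □

**Lemma 5.1** *Suppose that a nonprincipal $\tau$-complete ultrafilter on $\tau$ is $X_i$-convergent for every $i\in I$. Then every closed subspace of $\prod_{i\in I}X_i$ has the $\tau$-chain property.*

*Proof* Choose $x_\alpha\in C_\alpha$. The weak topology of a product is the product of the weak topologies, so $(x_\alpha)$ has a weak limit along the ultrafilter. Each $C_\beta$ is weakly closed in the product and contains $x_\alpha$ for a.e. $\alpha$. Hence it contains the limit. □

**Corollary 5.1** *Let $X$ be a closed subspace of a product in which each factor is a reflexive Banach space or has cardinality less than $\kappa$. Then $(X,T)$ is regular for every $T$. In particular, $(\mathbb R^I,T)$ is regular for all $I$ and $T$.*

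*Proof* Let $\tau$ be measurable, and fix a nonprincipal $\tau$-complete ultrafilter on it. A map from $\tau$ into a set of cardinality less than $\kappa$ is constant a.e. A map into a reflexive Banach space has a.e. constant norm, and so converges weakly by weak compactness of balls. Now apply Lemma 5.1 and Proposition 5.1. □

For the powers of a space, and $\kappa$ constraints, these sufficient conditions are also necessary.

**Theorem 5.1** *Suppose that $\kappa$ exists, $|T|=\kappa$ and $X\neq\{0\}$. The following are equivalent:*

*(i) $(X^I,T)$ is regular for every set $I$.*

*(ii) $X^I$ has the $\kappa$-chain property for every set $I$.*

*(iii) Some nonprincipal countably complete ultrafilter on $\kappa$ is $X$-convergent.*

*Proof* Lemma 5.1 gives (iii)⇒(ii), and Proposition 5.1 gives (ii)⇒(i). Suppose that (iii) fails. We shall reproduce problem (2) with lower semicontinuous data on a power of $X$.

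Let $\Gamma:=\mathbb R^T$, regarded as a set, and let $I$ be the set of all maps $\varphi:\Gamma\to X$. Define $e:\Gamma\to X^I$ by $e(\gamma):=(\varphi(\gamma))_{\varphi\in I}$, and put $C:=\operatorname{cl}\operatorname{conv}e(\Gamma)$.

Fix $x_0\in X$ and $x_0^*\in X^*$ with $\langle x_0,x_0^*\rangle=1$. For $\psi\in\mathbb R^\Gamma$, the map $\psi x_0:\gamma\mapsto\psi(\gamma)x_0$ belongs to $I$, and we put
$$m_y(\psi):=\langle y_{\psi x_0},x_0^*\rangle,\qquad y\in X^I.$$
This expression is continuous and linear in $y$, and $m_{e(\gamma)}(\psi)=\psi(\gamma)$. For $y\in C$, the functional $m_y$ is linear and positive on $\mathbb R^\Gamma$, and
$$\langle y_\varphi,x^*\rangle=m_y(x^*\circ\varphi)\qquad\text{for all }\varphi\in I,\ x^*\in X^*. \tag{5}$$
Indeed, these properties are expressed by continuous linear equations and non-strict inequalities in $y$, all of which hold on $e(\Gamma)$.

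Fix a nonprincipal countably complete ultrafilter $\mathcal U$ on $T$. Both $L_{\mathcal U}$ and the coordinate maps $\pi_t(\gamma):=\gamma_t$ belong to $\mathbb R^\Gamma$. On $X^I$, define the proper lower semicontinuous convex functions
$$f(y):=-m_y(L_{\mathcal U})+\delta_C(y),\qquad g_t(y):=m_y(\pi_t).$$
Then $g(e(\gamma))=\gamma$ and $f(e(\gamma))=-L_{\mathcal U}(\gamma)$. As for (2), we get $M=\mathbb R^T$, $v(D_L)=-\infty$ and $v(P)\le0$. It remains to prove that
$$f(y)=-L_{\mathcal U}(g(y))\qquad\text{for all }y\in C, \tag{6}$$
since this gives $v(P)=0$, so that (i) fails.

Fix $y\in C$. Apply Lemma 2.2 on the index set $\Gamma$, with $\ell=m_y$ and with $\rho$ the restriction of $m_y$ to $\mathbb R^\Gamma_+$. We obtain $m_y=\sum_{i=1}^ka_iL_{\mathcal V_i}$, where $a_i>0$ and the $\mathcal V_i$ are countably complete ultrafilters containing pairwise disjoint sets $\Gamma_i$.

Let $\varphi\in I$, and put $\varphi'=1_{\Gamma_i}\varphi$. By (5), $\langle y_{\varphi'},x^*\rangle=a_iL_{\mathcal V_i}(x^*\circ\varphi)$ for every $x^*\in X^*$. Thus $\varphi$ converges weakly to $y_{\varphi'}/a_i$ along $\mathcal V_i$, and $\mathcal V_i$ is $X$-convergent.

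The image of $\mathcal V_i$ under any map $h:\Gamma\to\kappa$ is then countably complete and $X$-convergent. Since (iii) fails, this image is principal. In other words, every map $\Gamma\to\kappa$ is constant $\mathcal V_i$-a.e.

Enumerate $L_{\mathcal U}$ and the maps $\pi_t$ as $(\psi_\xi)_{\xi<\kappa}$, and put
$$A_\xi:=\{\gamma\in\Gamma:\psi_\xi(\gamma)=L_{\mathcal V_i}(\psi_\xi)\}\in\mathcal V_i .$$
If these sets had empty intersection, the map $h(\gamma):=\min\{\xi:\gamma\notin A_\xi\}$ would be a.e. equal to some $\xi$, contradicting $A_\xi\in\mathcal V_i$. So they have a common point $\gamma^i$. Consequently,
$$g(y)=\sum_{i=1}^ka_i\gamma^i,\qquad f(y)=-\sum_{i=1}^ka_iL_{\mathcal U}(\gamma^i),$$
and (6) follows from the linearity of $L_{\mathcal U}$. □

**Example 5.1** Suppose that $\kappa$ exists and $|T|=\kappa$. By Corollary 5.1, all powers of $\ell_2(\kappa)$ form regular pairs with $T$. By Theorem 4.1, so does $\ell_1(\kappa)^I$ when $|I|\le\kappa$.

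However, the unit vectors of $\ell_1(\kappa)$ have no weak limit along a nonprincipal ultrafilter, since such a limit would have all coordinates $0$ and sum $1$. By Theorem 5.1, some larger power of $\ell_1(\kappa)$ does not form a regular pair with $T$.

## 6 Conclusions

The interior point requirement in $(C4_L)$ gives strong duality for all convex problems with index set $T$ exactly when $|T|<\kappa$. In particular, if ZFC is consistent, it cannot produce a counterexample. No weaker condition on the set $M$ can take the place of this requirement.

If $\kappa$ exists, even convexity and completeness together extend the result to spaces of weight $\kappa$, but not to all spaces of weight $2^\kappa$. The threshold for complete spaces is therefore determined when $2^\kappa=\kappa^+$. We have not determined its exact position when $2^\kappa>\kappa^+$.

## References

1. Fenchel, W.: A remark on convex sets and polarity. Comm. Sém. Math. Univ. Lund, Tome Supplémentaire, 82–89 (1952)
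2. Rodríguez, M.M.L., Vicente-Pérez, J.: On evenly convex functions. J. Convex Anal. **18**, 721–736 (2011)
3. Martínez-Legaz, J.E., Vicente-Pérez, J.: The e-support function of an e-convex set and conjugacy for e-convex functions. J. Math. Anal. Appl. **376**, 602–612 (2011)
4. Fajardo, M.D., Goberna, M.A., Rodríguez, M.M.L., Vicente-Pérez, J.: Even Convexity and Optimization: Handling Strict Inequalities. Springer, Cham (2020)
5. Fajardo, M.D., Rodríguez, M.M.L., Vidal, J.: Lagrange duality for evenly convex optimization problems. J. Optim. Theory Appl. **168**, 109–128 (2016)
6. Fajardo, M.D.: Regularity conditions for strong duality in evenly convex optimization problems. An application to Fenchel duality. J. Convex Anal. **22** (2015)
7. Fajardo, M.D., Vidal, J.: Stable strong Fenchel and Lagrange duality for evenly convex optimization problems. Optimization **65**, 1675–1691 (2016)
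8. Zălinescu, C.: Convex Analysis in General Vector Spaces. World Scientific, New Jersey (2002)
9. Fang, D.H., Li, C., Ng, K.F.: Constraint qualifications for extended Farkas's lemmas and Lagrangian dualities in convex infinite programming. SIAM J. Optim. **20**, 1311–1332 (2009)
10. Goberna, M.A., Volle, M.: Duality for convex infinite optimization on linear spaces. Optim. Lett. **16** (2022)
11. Hantoute, A., Kruger, A.Y., López, M.A.: Strong duality in infinite convex optimization. arXiv:2507.04217 (2025)
12. Basu, A., Martin, K., Ryan, C.T.: On the sufficiency of finite support duals in semi-infinite linear programming. Oper. Res. Lett. **42**, 16–20 (2014)
13. Mackey, G.W.: Equivalence of a problem in measure theory to a problem in the theory of vector lattices. Bull. Am. Math. Soc. **50**, 719–722 (1944)
14. Cheridito, P., Kupper, M., Tangpi, L.: Representation of increasing convex functionals with countably additive measures. arXiv:1502.05763 (2015)
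15. Jech, T.: Set Theory, 3rd edn. Springer, Berlin (2003)
16. Ginsburg, J., Saks, V.: Some applications of ultrafilters in topology. Pac. J. Math. **57**, 403–418 (1975)
17. Corson, H.H.: The weak topology of a Banach space. Trans. Am. Math. Soc. **101**, 1–15 (1961)
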